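# The Center of an MDP: Choosing Safe Training Data Does Not Require Knowing the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

A data distribution is *safe* if every reward model with low error on it leads to a policy with low regret. Fluri et al. (2025) characterized the safe distributions of an MDP, but their characterization depends on the unknown true reward function. We ask how much it helps to know this function when choosing the data. Without regularization, it can improve the tolerable error by an unbounded factor. We show that regularization reduces this advantage to a constant. Every finite MDP has a *center*: a policy-induced distribution that is a mixture of the policy-induced distributions farthest from it in $\chi^2$-divergence. Centers depend only on the dynamics. Whenever *some* distribution is safe at error $\epsilon$ and regret $L$, a center with a suitable regularizer is safe at error $c\epsilon$ and regret $L+\alpha$. The factor $c$ is independent of $\epsilon$ and of the numbers of states and actions. For rewards in a known interval, it is optimal among policy-induced distributions up to a universal constant. We also extend the comparison to distributions that are safe under any fixed regularizer.

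## 1 Introduction

In reward learning, one fits a reward model to data and then optimizes a policy against it. The optimized policy can visit parts of the environment where the model was never tested, so an accurate model can still produce a bad policy. Fluri et al. (2025) call this *error-regret mismatch*, and they call a data distribution *safe* if it rules out such a mismatch. They show that some problems have no safe distribution, and they describe the safe distributions in general by a system of linear inequalities. As they point out, this system involves the true reward, so a learner cannot use it to select data.

This raises a question: *if a safe distribution exists, can a learner benefit from it without knowing which one it is?*

For an illustration, consider a chatbot whose choices are mostly harmless matters of phrasing, while a few decisions have serious consequences. Someone who knows the true reward can concentrate the training data on those decisions, however large the environment is. A learner does not know where they are. It could try to cover every policy, but then the accuracy it needs grows with the size of the environment.

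We show that the learner can do almost as well as the informed designer. For general MDPs, we prove the following:

1. Without regularization, every reward-independent distribution can be worse than the best reward-dependent one by an unbounded factor (Proposition 3.1).
2. Every MDP has a reward-independent *center*. If any distribution is safe at error $\epsilon$, then some low-regret policy is within $\chi^2$-divergence $2/\epsilon$ of the center (Theorem 3.2).
3. Consequently, a regularized learner that trains on the center tolerates an error proportional to $\epsilon$, for all true rewards at once (Theorem 3.3). We give a matching lower bound (Theorem 3.4).
4. A similar guarantee holds if the informed designer may also use an arbitrary fixed regularizer (Theorem 4.1). It fails by an exponential factor for general optimization procedures (Proposition 4.2).

We then treat the mean squared error (Section 5) and compare centers with existing exploration distributions (Section 6).

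### 1.1 Related work

**Safe data distributions.** We work in the framework of Fluri et al. (2025). Their Theorem 3.5 decides whether a given distribution is safe for a given reward. Their Corollary 3.4 shows that no distribution is safe if there are many bad policies with disjoint supports. To our knowledge, reward-independent and reward-dependent choices of a safe distribution have not been compared before.

**Coverage of one policy.** Pessimistic optimization competes with any policy that the data covers (Rashidinejad et al., 2021). In reward learning, this idea appears as quantilization (Taylor, 2016) and as $\chi^2$-regularization (Huang et al., 2025; Laidlaw et al., 2025). Our regularizers and our passage from coverage to regret come from this literature. These results assume that a good policy is covered. We derive that coverage from the existence of a safe distribution, which may be unrelated to the one we train on.

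**Coverage of all policies.** Reward-free exploration seeks data that serves every reward function. Its guarantees scale with the size of the MDP (Li et al., 2024; Ridel and Cohen, 2026) or with its *coverability* (Xie et al., 2023). The closest result is due to Amortila et al. (2024), who minimize the worst-case $\chi^2$-divergence over mixtures of policies and bound the optimum by coverability. A center satisfies the same bound. It also satisfies our instance-dependent bound, which can remain constant as coverability diverges, and which the minimax design can violate (Proposition 6.2). Other recent design criteria include those of Gu et al. (2026) and Han et al. (2026).

**Farthest points.** It is classical that the center of the smallest Euclidean ball containing a compact set is a mixture of the points of the set farthest from it. Eysenbach et al. (2022) use the analogous fact for the KL divergence to obtain an optimal initialization against a worst-case reward. We impose this farthest-point property on the $\chi^2$-divergence, where it differs from minimax optimality.

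## 2 Preliminaries

We consider a finite MDP $\langle\mathcal S,\mathcal A,\tau,\mu_0,R,\gamma\rangle$ with $\gamma\in(0,1)$ in which every state is reachable. Its *dynamics* are all components other than $R$. Let $Z=\mathcal S\times\mathcal A$, and let $\Pi$ be the set of stationary policies. A policy induces the distribution

$$D^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t P\big((s_t,a_t)=z\mid\pi\big),$$

and its return is $J_R(\pi)=R\cdot D^\pi/(1-\gamma)$. Define the inflow of a vector $x\in\mathbb R^Z$ by $I_x(s)=(1-\gamma)\mu_0(s)+\gamma\sum_z\tau(s\mid z)x(z)$. The policy-induced distributions form the polytope

$$\Omega=\Big\{x\ge0:\ \sum_a x(s,a)=I_x(s)\text{ for all }s\Big\},$$

whose vertices are induced by deterministic policies (Puterman, 1994, Section 6.9).

Throughout, we choose units in which $\max R-\min R=1$. We write

$$\theta=\max_{v\in\Omega}R\cdot v-\min_{v\in\Omega}R\cdot v,\qquad \mathrm{Reg}^R(\pi)=\frac{\max_{v\in\Omega}R\cdot v-R\cdot D^\pi}{\theta}.$$

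Here $\theta\le1$ measures how much the choice of policy matters, and we assume $\theta>0$. Regret is an affine function of $D^\pi$, so we also write $\mathrm{Reg}^R(v)$ for $v\in\Omega$.

### 2.1 Safe data distributions

A *regularizer* is a continuous function $\omega:\Pi\to[0,\infty)$. For $\lambda\ge0$, a policy is *$(\lambda,\omega)$-optimal* for a reward model $\hat R$ if it maximizes $J_{\hat R}-\lambda\omega$.

**Definition 2.1** (Fluri et al., 2025). Let $\epsilon>0$ and $L\in(0,1]$. The set $\mathbf{safe}(R,\epsilon,L,\lambda,\omega)$ contains the distributions $D$ on $Z$ with the following property: whenever $\mathbb E_D|\hat R-R|\le\epsilon$, every $(\lambda,\omega)$-optimal policy $\hat\pi$ for $\hat R$ satisfies $\mathrm{Reg}^R(\hat\pi)<L$.

For $\lambda=0$ we write $\mathbf{safe}(R,\epsilon,L)$. We define $\mathbf{safe}^{\mathrm{MSE}}$ in the same way, using the condition $\mathbb E_D(\hat R-R)^2\le\epsilon$. The letter $\alpha$ always denotes an additional regret, with $\alpha>0$ and $L+\alpha\le1$.

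### 2.2 Centers

For a positive distribution $C$ on $Z$, let $\|x\|_C^2=\sum_z x(z)^2/C(z)$. For a distribution $v$, we then have $\chi^2(v\|C)=\|v-C\|_C^2=\|v\|_C^2-1$.

**Definition 2.2** (Center). A positive distribution $C\in\Omega$ is a *center* if

$$C\in\operatorname{conv}\ \operatorname*{arg\,max}_{v\in\Omega}\ \chi^2(v\|C).$$

This definition involves only the dynamics.

**Proposition 2.3.** *Every MDP has a center.*

We prove this by a fixed-point argument in Appendix A. With $C$ we associate the two regularizers

$$\omega_\infty(\pi)=\max_z\frac{D^\pi(z)}{C(z)},\qquad \omega_2(\pi)=\sqrt{\chi^2(D^\pi\|C)}.$$

## 3 Competing with the safest distribution for unregularized optimization

We first observe that knowledge of the reward is very valuable if the learner cannot regularize.

**Proposition 3.1.** *Consider one state and $M\ge2$ actions. For every distribution $D$, there is a reward function $R$ such that $D\notin\mathbf{safe}(R,1/M,1)$, although $\mathbf{safe}(R,\epsilon,L)\neq\emptyset$ for all $\epsilon<1/2$ and all $L>0$.*

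The proof, in Appendix D.1, hides one bad action where $D$ is small. A learner therefore cannot expect to find a safe distribution. Our main result shows that it can still cover a good policy.

**Theorem 3.2.** *Let $C$ be a center. For every $R$, $\epsilon$ and $L$ with $\mathbf{safe}(R,\epsilon,L)\ne\emptyset$, there is a policy $\pi$ with*

$$\mathrm{Reg}^R(\pi)<L\qquad\text{and}\qquad\chi^2(D^\pi\|C)\le\frac{2\theta}{\epsilon}.$$

The proof is in Appendix C.1. To see the idea, write $C$ as the mean of a random farthest point $v$, and consider the reward error $\epsilon v/C$. Its expected size is $\epsilon$ at every state-action pair, so no data distribution can penalize it more than another on average. A safe distribution must therefore tolerate errors of this kind, and the resulting policies are good. These errors also pull the policy close to $v$, because $v/C$ is the outward normal at $v$ of a ball containing $\Omega$. Averaging over $v$ gives a good policy close to $C$.

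The constant $2$ cannot be replaced by any constant below $1$, for any reward-independent distribution (Appendix D.1). The contrapositive of the theorem is a new criterion for unsafety: if all good policies are far from a center, then every data distribution is unsafe.

We now turn coverage into safety.

**Theorem 3.3.** *Let $C$ be a center, and suppose that $\mathbf{safe}(R,\epsilon,L)\neq\emptyset$.*

*(a) If $0<\delta\le\alpha^2(1-\gamma)\theta\epsilon/6$, then $C\in\mathbf{safe}\big(R,\delta,L+\alpha,\frac{\delta}{1-\gamma},\omega_\infty\big)$.*

*(b) If $0<\delta\le\alpha^2\theta\epsilon/8$, then $C\in\mathbf{safe}^{\mathrm{MSE}}\big(R,\delta,L+\alpha,\frac{\sqrt\delta}{1-\gamma},\omega_2\big)$.*

See Appendix C.2 for the proof. The learner uses only the dynamics and its own error level $\delta$. It does not need to know $\epsilon$, $L$, $\theta$ or $\alpha$. It can also collect its data by running a policy, whereas the safe distribution need not be induced by any policy.

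If rewards are known to lie in $[0,1]$, the learner can clip its reward model to that interval. Mean absolute error $\delta$ then implies mean squared error at most $\delta$. Part (b) thus gives a guarantee for the absolute error with no additional horizon factor.

To show that this guarantee is optimal, we allow an arbitrary *learner*. It knows the dynamics, chooses $D$, receives a reward model with error at most $\delta$ under $D$, and outputs a policy. Both choices may be random. We say that the learner *incurs regret $\alpha$ at error $\delta$* on a family of rewards if, for some reward in the family and some rule for supplying the model, its regret is at least $\alpha$ with probability at least $1/2$.

**Theorem 3.4.** *Let $\alpha\in(0,1/6)$ and $\theta\in(0,1/2]$. For each statement below, there are arbitrarily small $\epsilon>0$, dynamics with $\gamma=1/2$, and a family of $\{0,1\}$-valued rewards for which it holds. All rewards in the family have the given $\theta$ and satisfy $\mathbf{safe}(R,\epsilon,L)\ne\emptyset$ for every $L>0$.*

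*(a) Every learner that chooses $D\in\Omega$ incurs regret $\alpha$ at error $864\,\alpha^2\theta\epsilon$.*

*(b) Every learner incurs regret $\alpha$ at error $256\,\alpha\theta\epsilon$.*

*Both statements hold for the absolute and for the squared error.*

The constructions are in Appendix D.2. For policy-induced data and rewards in $[0,1]$, the tolerable error therefore has order exactly $\alpha^2\theta\epsilon$ in the worst case. Arbitrary data distributions can gain at most a factor of order $1/\alpha$.

## 4 Competing with the safest distribution for regularized optimization

In Section 3, only the learner was allowed to regularize. We now give the informed designer a regularizer too, such as the KL penalty to a positive reference policy used in RLHF. We fix the regularizer first, and then let the designer choose the data as a function of the true reward.

**Theorem 4.1.** *Fix the dynamics, $\epsilon>0$, $\lambda\ge0$ and a regularizer $\omega$. There is a positive $C\in\Omega$ with the following property. For all $R$ and $L$ with $\mathbf{safe}(R,\epsilon,L,\lambda,\omega)\ne\emptyset$, some policy $\pi$ satisfies*

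$$\mathrm{Reg}^R(\pi)<L\qquad\text{and}\qquad\chi^2(D^\pi\|C)\le\big(1+2\sqrt{\theta/\epsilon}\big)^2.$$

*Moreover, $C\in\mathbf{safe}\big(R,\delta,L+\alpha,\frac{\delta}{1-\gamma},\omega_\infty\big)$ whenever $0<\delta\le\alpha^2(1-\gamma)\theta\min\{\epsilon,\theta\}/24$.*

The proof, in Appendix C.3, includes the penalty $\omega$ in the definition of a farthest policy. It does not require $\omega$ to be convex.

The theorem exchanges two quantifiers. If a regularizer admits a safe distribution *for each* reward in a family, then another regularizer admits one safe distribution *for all* of them, at the stated cost. This is a special property of regularized maximization.

**Proposition 4.2.** *For every $n\ge2$, there are a single-state MDP, a family of rewards with $\theta=1$, and a map from reward models to policies such that:*

1. *for each reward in the family, there is a distribution under which every model with error below $1/(8n)$ is mapped to an optimal policy;*
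2. *every learner incurs regret $1/4$ at error $2^{2-n}$.*

In this example, given in Appendix D.3, the map reads some rewards in order to decide which other rewards to read.

## 5 Generalization to the mean squared error

Theorem 3.3(b) measures the learner's error by its mean square, but its hypothesis concerns the absolute error. The comparison also holds when both sides use the squared error.

**Theorem 5.1.** *For all dynamics, there is a positive $C\in\Omega$ with the following property. If $\mathbf{safe}^{\mathrm{MSE}}(R,\epsilon,L)\neq\emptyset$ and $0<\delta\le\alpha^4(1-\gamma)^2\theta^2\epsilon/640$, then*

$$C\in\mathbf{safe}^{\mathrm{MSE}}\Big(R,\delta,L+\alpha,\tfrac{\sqrt\delta}{1-\gamma},\omega_2\Big).$$

We prove this in Appendix C.4. The relevant reward errors are now proportional to $\sqrt{v/C}$, so we define farthest points through a divergence of order $3/2$.

## 6 Centers and existing exploration distributions

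Let $w(z)=\max_{v\in\Omega}v(z)$. Then $W=\sum_z w(z)$ is the coverability of the MDP. If $C=\sum_j m_jv_j$ expresses a center as a mixture of farthest points, then every $v\in\Omega$ satisfies

$$1+\chi^2(v\|C)\le\sum_j m_j\sum_z\frac{w(z)v_j(z)}{C(z)}=W.$$

Thus, centers retain the usual guarantee for all policies. In some MDPs, they are also given by a convex program.

**Proposition 6.1.** *Suppose that $D^\pi(z)\in\{0,w(z)\}$ for all deterministic $\pi$ and all $z$. Then the center is unique, and it is the maximizer of $\sum_z w(z)\log v(z)$ over $v\in\Omega$.*

The proof is in Appendix C.5. The hypothesis holds, for example, if transitions are deterministic, states record the time step and the initial state, and all trajectories enter one absorbing state at a fixed time.

With stochastic transitions, this program and the discounted versions of several established designs can fail.

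**Proposition 6.2.** *There is a sequence of MDPs with $\gamma=3/4$ and $\theta=1/8$ such that $\mathbf{safe}(\pm R,1/7,L)\ne\emptyset$ for all $L>0$, while $\mathbb E_D|R|\to0$ for each of the following choices of $D$:*

1. *the distribution $w/W$, which attains the coverability;*
2. *the maximizer over $\Omega$ of $\sum_z\log D(z)$ (cf. Li et al., 2024) or of $\sum_z w(z)\log D(z)$;*
3. *any minimizer over $\Omega$ of $\max_{v\in\Omega}\chi^2(v\|D)$ (cf. Amortila et al., 2024).*

See Appendix D.4 for the proof. Under these designs, the model $\hat R=0$ has vanishing error for both $R$ and $-R$. Every policy has regret at least $1/2$ for one of the two, so no optimization procedure can compensate. By Theorem 3.3, a center tolerates a fixed positive error along the whole sequence.

## 7 Discussion

We studied how much the choice of safe training data depends on the true reward. The set of safe distributions can depend on it strongly (Proposition 3.1). Nevertheless, whenever this set is nonempty, a good policy lies near a distribution determined by the dynamics (Theorem 3.2). A regularized learner can use this fact at a cost that does not grow with the size of the MDP (Theorems 3.3 and 4.1).

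### 7.1 Limitations and future work

Our existence proof does not give an efficient algorithm for centers outside the setting of Proposition 6.1, and we assume known dynamics. We also leave open the factor $\alpha$ between the upper and lower bounds for arbitrary data distributions. We do not claim that the horizon factor in Theorem 3.3(a), or the bounds in Sections 4 and 5, are optimal.

Following Definition 2.1, we require safety against all reward models with small error. A restricted model class may not contain the errors $v/C$ used in our proofs. It would be useful to know which classes admit an analogue of the center, and whether the results extend to preference data.

## Impact statement

This work gives theoretical guidance on collecting data for reward models. Its guarantees assume that a safe distribution exists. They do not establish that assumption for any deployed system.

# Appendix

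Appendix A constructs centers and proves their key property. Appendix B converts coverage into regret bounds. Appendices C and D contain the proofs of the positive and negative results, respectively. Operations and inequalities on vectors are coordinatewise, and $x^+=\max\{x,0\}$.

## A Existence and stability of centers

We use a general definition that covers all of our settings. For $p\in\{1,2\}$ and a positive distribution $C$, let

$$F_C(v)=\frac{p}{p+1}\sum_z v(z)^{1+1/p}\,C(z)^{-1/p},\qquad\text{so that}\qquad\nabla F_C(v)=(v/C)^{1/p}.$$

Let $g:\Pi\to\mathbb R$ be continuous. A *$(p,g)$-center* is a positive distribution that can be written as a finite mixture

$$C=\sum_j m_jv_j,\qquad v_j=D^{\pi_j},\qquad\pi_j\in\operatorname*{arg\,max}_{\pi\in\Pi}\big[F_C(D^\pi)-g(\pi)\big].\tag{1}$$

Definition 2.2 is the case $p=1$, $g=0$.

**Lemma A.1.** *A $(p,g)$-center exists.*

*Proof.* Let $u$ be the distribution induced by the uniform policy. It is positive because all states are reachable. For $t\in(0,1/2]$, the set $\Omega_t=(1-t)\Omega+tu$ is compact and convex, and its elements are positive. For $C\in\Omega_t$, define

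$$\Gamma(C)=(1-t)\operatorname{conv}\big\{D^\pi:\ \pi\text{ maximizes }F_C(D^\pi)-g(\pi)\big\}+tu.$$

This is a nonempty convex subset of $\Omega_t$. The objective is jointly continuous in $(C,\pi)$, the set $\Pi$ is compact, and mixtures of $|Z|$ points suffice by Carathéodory's theorem. Hence $\Gamma$ has a closed graph. A correspondence from a nonempty compact convex subset of Euclidean space to itself with these properties has a fixed point (Kakutani, 1941). We obtain

$$C_t=(1-t)\sum_{j=1}^{|Z|}m_jv_j+tu,$$

where $v_j=D^{\pi_j}$ and each $\pi_j$ maximizes $F_{C_t}(D^\pi)-g(\pi)$.

Since $v_j\le1$ and $\sum_jm_jv_j\le2C_t$, we have

$$\sum_jm_jF_{C_t}(v_j)\le2\sum_zC_t(z)^{1-1/p}\le2|Z|.$$

Comparing each $\pi_j$ with the uniform policy gives $F_{C_t}(u)\le2|Z|+\max g-\min g$. As $u$ is positive, all coordinates of $C_t$ are bounded away from zero, uniformly in $t$. Choose a sequence $t\to0$ along which the weights $m_j$ and the policies $\pi_j$ converge. The limit of $C_t$ is positive and satisfies (1) by continuity. ∎

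This proves Proposition 2.3. Given a $(p,g)$-center and $\beta>0$, define the reward models

$$\hat R_{j,\beta}=R+\beta\,(v_j/C)^{1/p}.$$

For any distribution $D$, put $t_j=\sum_zD(z)v_j(z)/C(z)$. By (1),

$$\mathbb E_D|\hat R_{j,\beta}-R|^p=\beta^pt_j\qquad\text{and}\qquad\sum_jm_jt_j=1.\tag{2}$$

**Lemma A.2.** *Suppose that $\pi'$ maximizes $\hat R_{j,\beta}\cdot D^\pi-\beta g(\pi)$, and let $v'=D^{\pi'}$. Then*

$$F_C(v')-F_C(v_j)-\nabla F_C(v_j)\cdot(v'-v_j)\le\theta/\beta.$$

*For $p=1$, this says that $\|v'-v_j\|_C^2\le2\theta/\beta$.*

*Proof.* We use the optimality of $\pi_j$, then the optimality of $\pi'$, and then the definition of $\theta$:

$$F_C(v')-F_C(v_j)\ \le\ g(\pi')-g(\pi_j)\ \le\ \frac{\hat R_{j,\beta}\cdot(v'-v_j)}{\beta}\ \le\ \frac\theta\beta+\nabla F_C(v_j)\cdot(v'-v_j).$$

For $p=1$ we have $F_C=\frac12\|\cdot\|_C^2$, which gives the second claim. ∎

## B From coverage to regret

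In this section, $C\in\Omega$ is any positive distribution. We first replace a policy that is mostly covered by one that is completely covered. The construction is related to the clipped occupancies of Huang et al. (2023), but it reroutes the excess mass so that the result lies in $\Omega$.

**Lemma B.1.** *For $v\in\Omega$ and $K\ge1$, there is an $x\in\Omega$ with $x\le KC$ and*

$$R\cdot(v-x)\le\frac{\|(v-KC)^+\|_1}{1-\gamma}.$$

*Proof.* Let $b=\min\{v,KC\}$. For each state $s$, let $\phi_s:[0,KI_C(s)]\to\mathbb R^{\mathcal A}$ be the piecewise linear path from $0$ through $b(s,\cdot)$ to $KC(s,\cdot)$, parametrized by the sum of its coordinates.

If $0\le x\le KC$, then $I_x(s)\le KI_C(s)$ because $K\ge1$. Thus, $x\mapsto(\phi_s(I_x(s)))_s$ is a continuous map from the box $[0,KC]$ to itself. By Brouwer's theorem it has a fixed point $x$. This point satisfies the flow equations, so $x\in\Omega$.

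At each state, either $x(s,\cdot)\le b(s,\cdot)$ or $x(s,\cdot)\ge b(s,\cdot)$. Therefore,

$$\|(b-x)^+\|_1=\sum_s\Big(\sum_ab(s,a)-I_x(s)\Big)^+\le\sum_s\big(I_v(s)-I_x(s)\big)^+\le\gamma\|(v-x)^+\|_1.$$

Since $(v-x)^+\le(v-KC)^++(b-x)^+$, we obtain $(1-\gamma)\|(v-x)^+\|_1\le\|(v-KC)^+\|_1$. Finally,

$$R\cdot(v-x)=(R-\min R)\cdot(v-x)\le\|(v-x)^+\|_1.\qquad∎$$

**Lemma B.2.** *Let $v\in\Omega$ and $X>0$ satisfy $\chi^2(v\|C)\le X$.*

*(a) If $\mathbb E_C|\hat R-R|\le\delta$ and $\hat\pi$ is $(\frac\delta{1-\gamma},\omega_\infty)$-optimal for $\hat R$, then*

$$\mathrm{Reg}^R(\hat\pi)\le\mathrm{Reg}^R(v)+\frac1\theta\Big(2\delta+\sqrt{\tfrac{2\delta X}{1-\gamma}}\Big).$$

*(b) If $\mathbb E_C(\hat R-R)^2\le\delta$ and $\hat\pi$ is $(\frac{\sqrt\delta}{1-\gamma},\omega_2)$-optimal for $\hat R$, then*

$$\mathrm{Reg}^R(\hat\pi)\le\mathrm{Reg}^R(v)+\frac{2\sqrt{\delta X}}\theta.$$

*Proof.* Write $\hat v=D^{\hat\pi}$.

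(a) Let $k>0$, and take $x$ from Lemma B.1 with $K=1+k$. Applying $(y-k)^+\le y^2/(4k)$ to $y=v/C-1$ gives $\|(v-KC)^+\|_1\le X/(4k)$. Every policy satisfies $|(\hat R-R)\cdot D^\pi|\le\delta\,\omega_\infty(\pi)$. Hence

$$R\cdot\hat v\ \ge\ \hat R\cdot\hat v-\delta\,\omega_\infty(\hat\pi)\ \ge\ \hat R\cdot x-\delta K\ \ge\ R\cdot x-2\delta K\ \ge\ R\cdot v-\frac{X}{4k(1-\gamma)}-2\delta(1+k).$$

Optimizing over $k$ proves the claim.

(b) By the Cauchy–Schwarz inequality, $|(\hat R-R)\cdot(D^\pi-C)|\le\sqrt\delta\,\omega_2(\pi)$. Hence

$$R\cdot(\hat v-C)\ \ge\ \hat R\cdot(\hat v-C)-\sqrt\delta\,\omega_2(\hat\pi)\ \ge\ \hat R\cdot(v-C)-\sqrt{\delta X}\ \ge\ R\cdot(v-C)-2\sqrt{\delta X}.\qquad∎$$

## C Proofs of the positive results

### C.1 Proof of Theorem 3.2

Write $C$ as in (1), with $p=1$ and $g=0$, and let $D\in\mathbf{safe}(R,\epsilon,L)$. We claim that for each $j$, there is a $v_j'\in\Omega$ with

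$$\mathrm{Reg}^R(v_j')<L\qquad\text{and}\qquad\|v_j'-v_j\|_C^2\le2\theta t_j/\epsilon.$$

If $t_j>0$, take $\beta=\epsilon/t_j$ and let $v_j'$ be optimal for $\hat R_{j,\beta}$. By (2), this model has error $\epsilon$ under $D$. Safety gives the first property, and Lemma A.2 gives the second.

If $t_j=0$, then $\hat R_{j,\beta}$ has error zero for every $\beta$. An optimal vertex of $\Omega$ has regret below $L$ and lies within distance $\sqrt{2\theta/\beta}$ of $v_j$. There are finitely many vertices, so this vertex equals $v_j$ for large $\beta$. We take $v_j'=v_j$.

Now let $v'=\sum_jm_jv_j'\in\Omega$. Its regret is below $L$ because regret is affine. By convexity and (2),

$$\chi^2(v'\|C)=\Big\|\sum_jm_j(v_j'-v_j)\Big\|_C^2\le\frac{2\theta}\epsilon\sum_jm_jt_j=\frac{2\theta}\epsilon.\qquad∎$$

### C.2 Proof of Theorem 3.3

The constant model $(\max R+\min R)/2$ has error at most $1/2$ and makes every policy optimal. The hypothesis therefore implies $\epsilon<1/2$. Apply Lemma B.2 to the policy from Theorem 3.2, with $X=2\theta/\epsilon$. In case (a), the additional regret is at most

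$$\frac{2\delta}\theta+2\sqrt{\frac{\delta}{(1-\gamma)\theta\epsilon}}\le\frac\alpha6+\frac{2\alpha}{\sqrt6}<\alpha.$$

In case (b), it is at most $2\sqrt{2\delta/(\theta\epsilon)}\le\alpha$. ∎

### C.3 Proof of Theorem 4.1

Set $\beta=\epsilon/2$ and $g=(1-\gamma)\lambda\omega/\beta$. Let $C$ be a $(1,g)$-center. This choice does not involve $R$ or $L$.

Let $D\in\mathbf{safe}(R,\epsilon,L,\lambda,\omega)$ and $G=\{j:t_j\le2\}$. By (2) and Markov's inequality, $\sum_{j\in G}m_j\ge1/2$. For $j\in G$, the model $\hat R_{j,\beta}$ has error at most $\epsilon$ under $D$. Let $v_j'$ be induced by a $(\lambda,\omega)$-optimal policy for this model. Then $\mathrm{Reg}^R(v_j')<L$. Such a policy maximizes $\hat R_{j,\beta}\cdot D^\pi-\beta g(\pi)$, so Lemma A.2 gives $\|v_j'-v_j\|_C\le2\sqrt{\theta/\epsilon}$.

Let $\bar v$ and $v'$ be the averages of $v_j$ and $v_j'$ over $G$, with weights proportional to $m_j$. Then $0\le\bar v\le2C$, which implies $\|\bar v-C\|_C\le1$. Therefore,

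$$\mathrm{Reg}^R(v')<L\qquad\text{and}\qquad\|v'-C\|_C\le1+2\sqrt{\theta/\epsilon}.$$

For the second claim, apply Lemma B.2(a) with $X=9\theta/\min\{\epsilon,\theta\}$. The additional regret is at most $\alpha/12+\alpha\sqrt{3/4}<\alpha$. ∎

### C.4 Proof of Theorem 5.1

Let $C$ be a $(2,0)$-center, let $D\in\mathbf{safe}^{\mathrm{MSE}}(R,\epsilon,L)$, and set $\beta=\sqrt{\epsilon/2}$. The constant model from Appendix C.2 shows that $\epsilon<1$. For $j\in G=\{j:t_j\le2\}$, let $v_j'$ be optimal for $\hat R_{j,\beta}$. Define the averages $\bar v$ and $v'$ as in Appendix C.3. As there, $\bar v\le2C$ and $\mathrm{Reg}^R(v')<L$.

Fix $j\in G$, and put $a=v_j/C$ and $b=v_j'/C$. Lemma A.2 reads

$$\sum_zC(z)\int_{a(z)}^{b(z)}\big(\sqrt r-\sqrt{a(z)}\big)\,dr\le\frac\theta\beta.$$

Each integral is nonnegative. For $K>0$ and $r\ge4a(z)+K$, the integrand is at least $\sqrt K/2$. Thus $\|(v_j'-4v_j-KC)^+\|_1\le2\theta/(\beta\sqrt K)$. Averaging over $G$ gives

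$$\|(v'-(K+8)C)^+\|_1\le\frac{2\theta}{\beta\sqrt K}.$$

Choose $K=32/(\alpha^2(1-\gamma)^2\epsilon)$. Lemma B.1 yields an $x\in\Omega$ with $x\le(K+8)C$ and regret below $L+\alpha/2$. In particular,

$$\chi^2(x\|C)\le K+8\le\frac{40}{\alpha^2(1-\gamma)^2\epsilon}.$$

Applying Lemma B.2(b) to $x$ adds at most $\alpha/2$ to the regret. ∎

### C.5 Proof of Proposition 6.1

For positive $C\in\Omega$, let $\ell_C(v)=\sum_zw(z)v(z)/C(z)$, so that $\ell_C(C)=W$. The strictly concave function $\sum_zw(z)\log v(z)$ has a unique maximizer on $\Omega$, which is positive. By first-order optimality, $C$ is this maximizer if and only if $\ell_C\le W$ on $\Omega$. By hypothesis, $\|v\|_C^2=\ell_C(v)$ at every vertex. Also, all maximizers of the strictly convex function $\|\cdot\|_C^2$ on $\Omega$ are vertices.

If $\ell_C\le W$ on $\Omega$, write $C$ as a mixture of vertices with positive weights. Each of these vertices has $\ell_C=W$ and is therefore a farthest point. So $C$ is a center. Conversely, if $C=\sum_jm_jv_j$ is a center, then the largest value of $\ell_C$ at a vertex is $\sum_jm_j\ell_C(v_j)=W$. So $\ell_C\le W$ on $\Omega$. ∎

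## D Proofs of the negative results

### D.1 Single-state examples

*Proof of Proposition 3.1.* Choose an action $a$ with $D(a)\le1/M$. Let $R(a)=0$, and let $R=1$ elsewhere. The model $\hat R=1$ has error at most $1/M$ and makes $a$ optimal, with regret $1$.

Now consider the uniform distribution on $a$ and one other action $a'$. A model with error below $1/2$ under this distribution satisfies $\hat R(a)<\hat R(a')$. Its optimal policies avoid $a$ and have regret zero. ∎

*The constant in Theorem 3.2.* Given any distribution $C$ on $M$ actions, let $R$ be the indicator of an action with $C$-mass at most $1/M$. Then $\theta=1$. The uniform distribution is safe for all $\epsilon<1/M$ and $L>0$, since the absolute errors then sum to less than $1$. Every policy with regret below $L$ has $\chi^2$-divergence at least $(1-L)^2M-1$ from $C$. Taking $L\to0$, $\epsilon M\to1$ and $M\to\infty$ rules out every constant below $1$.

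### D.2 Proof of Theorem 3.4

Our lower bounds for learners share the following argument.

**Lemma D.1.** *Let $R$ be drawn from a finite family, and let $\tilde R$ be a reward model determined by $R$. Suppose that:*

1. *for every $D$ available to the learner, the expected error of $\tilde R$ under $D$ is at most $\delta/4$;*
2. *for every policy $\pi$, we have $P(\mathrm{Reg}^R(\pi)<\alpha\mid\tilde R)\le1/4$.*

*Then the learner incurs regret $\alpha$ at error $\delta$.*

*Proof.* Supply $\tilde R$ if its error is at most $\delta$, and supply $R$ otherwise. Fix the learner's randomness. By Markov's inequality, $\tilde R$ is supplied with probability at least $3/4$. By the second condition, the learner's response to $\tilde R$ has regret below $\alpha$ with probability at most $1/4$. Hence the regret is at least $\alpha$ with probability at least $1/2$. Averaging over the learner's randomness, the same holds for some fixed $R$. ∎

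*Part (a).* Let $q=6\alpha$. Take $M\ge\max\{4,1/q\}$ actions, and set $\epsilon=1/(12qM^2)$. The states are $x,y_1,\dots,y_M,o$ and an absorbing state $\bot$. The initial state is $x$ with probability $\nu=2\theta/(1+q/2)$, and $\bot$ otherwise. Action $a$ at $x$ leads to $y_a$ with probability $q$, and to $o$ otherwise. All other transitions lead to $\bot$.

Let $R_{ab}$ be the indicator of $\{(x,a),(y_a,b)\}$. Since $\gamma=1/2$,

$$R_{ab}\cdot D^\pi=\frac\nu2\,\pi(a\mid x)\Big(1+\frac q2\,\pi(b\mid y_a)\Big).$$

This ranges from $0$ to $\theta$. With $r=q/(2+q)\in[2\alpha,3\alpha]$, the regret of $\pi$ is at least $r(1-\pi(b\mid y_a))$.

To obtain a safe distribution, mix with equal weights the uniform distributions on $\{x\}\times\mathcal A$, on $\{y_a\}\times\mathcal A$, and on $\{y_1,\dots,y_M\}\times\mathcal A$. A model with error at most $\epsilon$ then has pointwise error at most $3M\epsilon\le1/4$ at $x$ and at $y_a$. At every other $y_{a'}$, its pointwise error is at most $3M^2\epsilon=1/(4q)$. So $b$ is the unique optimal action at $y_a$. At $x$, the optimal action value of $a$ exceeds that of every other action by at least $1/2-\gamma q/(4q)>0$. Every optimal policy thus has regret zero.

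Now draw $(a,b)$ uniformly, and let $\tilde R$ be the indicator of $(x,a)$. Its absolute and squared errors both equal $D(y_a,b)$. Every $D\in\Omega$ gives total mass $\nu q/4=\theta r$ to the states $y_1,\dots,y_M$. The expected error is therefore

$$\theta r/M^2\le216\,\alpha^2\theta\epsilon.$$

Regret below $\alpha$ requires $\pi(b\mid y_a)>1/2$. Given $a$, this has probability at most $1/M\le1/4$. Lemma D.1 applies.

*Part (b).* Take $M\ge4$ actions, $\epsilon=1/(8M)$ and $n=\lfloor1/(4\alpha\theta)\rfloor\ge1/(8\alpha\theta)$. All states are absorbing. State $0$ has initial probability $(1-2\alpha)\theta$, each of the states $1,\dots,n$ has initial probability $2\alpha\theta$, and one further state has the remaining probability.

For $1\le s\le n$, let $R_{sb}$ be the indicator of $\{(0,1),(s,b)\}$. This reward has the prescribed $\theta$, and the regret of $\pi$ is at least $2\alpha(1-\pi(b\mid s))$. Under the uniform distribution on $\{0,s\}\times\mathcal A$, error $\epsilon$ implies pointwise error at most $1/4$ at both states. This distribution is thus safe for every $L>0$.

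Draw $(s,b)$ uniformly, and let $\tilde R$ be the indicator of $(0,1)$. Under any $D$, its expected absolute and squared errors are at most $1/(nM)\le64\,\alpha\theta\epsilon$. A fixed policy has regret below $\alpha$ with probability at most $1/M$. Lemma D.1 applies again. ∎

### D.3 Proof of Proposition 4.2

The actions are $a_l$, $b_{i,l}$ and $c_k$, for $1\le l\le n$ and $i,k\in\{0,1\}^n$. Define

$$R_{ik}(a_l)=i_l/2,\qquad R_{ik}(b_{i,l})=k_l/2,\qquad R_{ik}(c_k)=1,$$

and let all other rewards be zero. Given a model, the map rounds the values $\hat R(a_l)$ to $\{0,1/2\}$ to obtain $i$. It then rounds the values $\hat R(b_{i,l})$ to obtain $k$, and plays $c_k$. Under the uniform distribution on these $2n$ actions, error below $1/(8n)$ implies pointwise error below $1/4$ on each of them. Both rounding steps are then correct.

For the second claim, draw $(i,k)$ uniformly. Let $\tilde R$ agree with $R_{ik}$ on the actions $a_l$ and vanish elsewhere. Its error is at most $D(c_k)+\sum_lD(b_{i,l})$, which has mean at most $2^{-n}$. Regret below $1/4$ requires $\pi(c_k)>1/2$. Given $i$, this has probability at most $2^{-n}\le1/4$. The claim follows from Lemma D.1. ∎

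### D.4 Proof of Proposition 6.2

There are two actions, and the initial state is $x$ or $y$ with equal probability. The state $x$ is the root of a complete binary tree of depth $d\ge1$, in which actions select children. At $y$, action $1$ leads to a uniformly random leaf of this tree, and action $2$ leads to a state $o$. Both actions at a leaf or at $o$ lead to an absorbing state. The total mass of the absorbing state is the same for all policies. Let $R$ be the indicator of $(y,2)$, so that $\theta=1/8$.

Let $\mathcal L$ be the set of leaves. Mix with equal weights the uniform distributions on $\{y\}\times\mathcal A$, on $\{o\}\times\mathcal A$ and on $\mathcal L\times\mathcal A$. A reward error $B$ of mean absolute size at most $1/7$ under this distribution satisfies

$$\sum_a\Big(|B(y,a)|+|B(o,a)|+2^{-d}\sum_{\ell\in\mathcal L}|B(\ell,a)|\Big)\le\frac67.$$

It therefore changes the difference between the two optimal action values at $y$ by less than $1$. So the distribution is safe for both $R$ and $-R$, for every $L>0$. It remains to show that $D(y,2)\to0$ as $d\to\infty$ for each design.

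*Design 1.* We have $w(\ell,a)\ge\gamma^d/8$ at every leaf. Thus $W\ge(3/2)^d/4\to\infty$, while $w(y,2)=1/8$.

The remaining designs are positive and policy-induced. Let $q=\pi(1\mid y)\in(0,1)$, and let $p_\ell$ be the probability of reaching $\ell$ from $x$. Then

$$D(y,2)=\frac{1-q}8,\qquad D(\ell,a)=\frac{\gamma q2^{-d}+\gamma^dp_\ell}{8}\,\pi(a\mid\ell).$$

*Design 2.* Write the objective as $\sum_zc(z)\log D(z)$, where $c=1$ or $c=w$. In both cases $c\le1$ and $c(\ell,a)\ge\gamma^d/8$. Setting the derivative in $q$ to zero gives

$$\frac{c(y,2)+c(o,1)+c(o,2)}{1-q}=\frac{c(y,1)}q+\sum_{\ell,a}\frac{c(\ell,a)}{q+\gamma^{d-1}2^dp_\ell}.$$

The denominators in the last sum have average at most $2$. By Jensen's inequality, $3/(1-q)\ge(3/2)^d/8$. Hence $q\to1$.

*Design 3.* The objective is convex in $D$. It is invariant under swapping the two actions at $o$, at a leaf, or at an inner node together with its subtrees. Averaging a minimizer over these symmetries leaves $q$ unchanged. We may therefore assume that the policy is uniform on the tree and at $o$, so that

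$$D(\ell,a)=\frac{\gamma q+\gamma^d}{16\cdot2^d}.$$

Replace $q$ by $(1+q)/2$, and consider $\sum_zv(z)^2/D(z)$ at a vertex $v$ of $\Omega$. Only the terms at $(y,2)$ and at $o$ can increase, and their total increase is at most $1/(1-q)$. The vertex gives mass at least $\gamma^d/8$ to some pair $(\ell,a)$, whose term decreases by at least

$$\frac{(2\gamma^2)^d}{4}\cdot\frac{\gamma(1-q)/2}{(2\gamma)^2}=\Big(\frac98\Big)^d\,\frac{1-q}{24}.$$

The maximum over $\Omega$ is attained at a vertex, so minimality requires $(1-q)^2\le24\,(8/9)^d$. Hence $q\to1$ in this case as well. ∎
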